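# A Direct Proof of the Exact Formulas for Differential Stability under Generalized Polyhedral Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yen, An, Huong, and Luan [arXiv:2412.11996] computed the subdifferential and the singular subdifferential of the optimal value function of a parametric generalized polyhedral convex program in Hausdorff locally convex spaces. We prove both formulas at once, under the same hypotheses, from the definitions and the separation theorem. No subdifferential sum rule, Farkas lemma, or structure theorem is used. The argument also recovers the closure-free formulas that hold when one of the data is polyhedral convex.

## 1 Introduction

Subgradients of the optimal value function of a convex program were described by Rockafellar [8, Theorem 29.1] in finite dimensions. For problems with inclusion constraints in locally convex spaces, exact formulas under regularity conditions are due to An and Yen [2] and to Mordukhovich et al. [7, Theorem 7.2].

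When the data are generalized polyhedral convex, no regularity condition is needed. Luan et al. [5, Theorem 4.1] computed the subdifferential in the case where one of the data is polyhedral convex. For the general case, An, Luan, and Yen [1] gave upper and lower estimates of the subdifferential and the singular subdifferential. Yen et al. [10, Theorem 4.1] then showed that both upper estimates are equalities.

The proof in [10], which is the only one we know, treats the two formulas separately and imports five results:

- the two upper estimates [1, Theorems 3.1 and 3.2];
- a sum rule with closure [6, Theorem 4.16];
- a representation of generalized polyhedral convex functions [6, Theorem 3.2];
- a description of the singular subdifferential [2, Proposition 4.2].

One can bypass the upper estimates by means of [7, Proposition 7.1]. The difficulty then lies in the sum rule, which rests on the theory developed in [6].

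The aim of this note is to prove the theorem without any of these results. A vector that separates a functional from the proposed set of subgradients must satisfy all the active constraints. Since only finitely many constraints are inactive, a short step along this vector is feasible, and that step violates the subgradient inequality.

The ingredients are classical. The reduction in Step 1 below is the standard one; compare [7, Proposition 7.1] and [10, Sections 4 and 5]. Testing subgradients along directions goes back at least to [8, Section 23]. That the active constraints determine the feasible directions is familiar from linear programming, and for infinite systems it is the local polyhedrality of Anderson, Goberna, and López [3]. Our contribution is only the short argument that combines them.

Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4, which that proof does not need, revisits the results of [10] on the lower estimates. Section 5 concludes.

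## 2 Basic Definitions and Preliminaries

Throughout, $X$, $Y$, and $W$ are real Hausdorff locally convex spaces, and $Z=X\times Y$. Dual spaces, including $Z^*=X^*\times Y^*$, carry the weak$^*$ topology, and a bar over a set denotes its closure.

The *normal cone* to a convex set $C\subset W$ at $\bar w\in C$ is
$$N(\bar w;C)=\{w^*\in W^*\mid \langle w^*,w-\bar w\rangle\le 0\ \ \forall w\in C\}.$$
For $f:W\to\overline{\mathbb R}$, write $\operatorname{epi}f=\{(w,r)\in W\times\mathbb R\mid f(w)\le r\}$. If $f(\bar w)$ is finite and $\lambda\in\{0,1\}$, put
$$\partial^\lambda f(\bar w)=\{w^*\in W^*\mid \langle w^*,w-\bar w\rangle\le\lambda\,(r-f(\bar w))\ \ \forall (w,r)\in\operatorname{epi}f\}.$$
Then $\partial^1f=\partial f$ is the *subdifferential* and $\partial^0f=\partial^\infty f$ is the *singular subdifferential*. A similar joint notation appears in [5, Section 3].

Following [4, Definition 2.195], we call $D\subset W$ *generalized polyhedral convex* if
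$$D=\{w\in L\mid \langle w_i^*,w\rangle\le\alpha_i,\ i=1,\dots,m\}\tag{1}$$
for a closed affine subspace $L$, functionals $w_i^*\in W^*$, and numbers $\alpha_i$. It is *polyhedral convex* if one can take $L=W$. These terms apply to a function through its epigraph, and to a map $G:X\rightrightarrows Y$ through its graph $\operatorname{gph}G=\{(x,y)\mid y\in G(x)\}$.

Given $\varphi:Z\to\overline{\mathbb R}$ and $G:X\rightrightarrows Y$, the problem
$$\min\{\varphi(x,y)\mid y\in G(x)\}\tag{$P_x$}$$
has the *optimal value function* and the *solution map*
$$\mu(x)=\inf_{y\in G(x)}\varphi(x,y),\qquad M(x)=\{y\in G(x)\mid \varphi(x,y)=\mu(x)\}.$$

The only result quoted in Section 3 is the separation theorem.

**Theorem 2.1** (See [9, Theorem 3.4(b)]) *If $C\subset W$ is nonempty and convex and $w\notin\overline C$, then some $w^*\in W^*$ satisfies $\sup_{v\in C}\langle w^*,v\rangle<\langle w^*,w\rangle$.*

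In particular, a closed linear subspace $L$ is the common null set of its annihilator $L^\perp\subset W^*$. When the theorem is applied in $Z^*$, the separating functional is evaluation at a vector of $Z$ (see [9, Section 3.14]).

## 3 Exact Formulas for the Subdifferentials of $\mu$

**Theorem 3.1** (See [10, Theorem 4.1]) *Suppose that $\varphi$ is a proper generalized polyhedral convex function and $G$ is a generalized polyhedral convex map. If $\mu(\bar x)\in\mathbb R$, $\bar y\in M(\bar x)$, and $\bar z=(\bar x,\bar y)$, then*
$$\partial\mu(\bar x)=\Big\{x^*\in X^*\ \Big|\ (x^*,0)\in\overline{\partial\varphi(\bar z)+N(\bar z;\operatorname{gph}G)}\Big\},$$
$$\partial^\infty\mu(\bar x)=\Big\{x^*\in X^*\ \Big|\ (x^*,0)\in\overline{\partial^\infty\varphi(\bar z)+N(\bar z;\operatorname{gph}G)}\Big\}.$$

*Proof.* After a translation, $\bar z=0$ and $\varphi(0)=\mu(0)=0$. Fix $\lambda\in\{0,1\}$ and consider the convex sets
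$$S=\partial^\lambda\varphi(0)+N(0;\operatorname{gph}G),$$
$$K=\{z^*\in Z^*\mid \langle z^*,z\rangle\le\lambda r\ \text{ whenever } (z,r)\in\operatorname{epi}\varphi \text{ and } z\in\operatorname{gph}G\}.$$

*Step 1: Reduction.* We have $\mu(x)\le r$ exactly when, for each $\varepsilon>0$, some $y\in G(x)$ satisfies $\varphi(x,y)\le r+\varepsilon$. Hence
$$x^*\in\partial^\lambda\mu(0)\iff (x^*,0)\in K,\tag{2}$$
and it suffices to show that $K=\overline S$. Adding the inequalities that define the two summands of $S$ gives $S\subset K$. As $K$ is closed, $\overline S\subset K$.

*Step 2: Active inequalities.* If a set $D$ of the form (1) contains the origin, then $L$ is a linear subspace and every $\alpha_i$ is nonnegative. Replace the condition $w\in L$ by the inequalities $\langle w^*,w\rangle\le0$, $w^*\in L^\perp$. Call an inequality of the resulting system *active* if its right-hand side is $0$. Only finitely many are inactive, so
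$$w \text{ satisfies the active inequalities}\ \Longrightarrow\ tw\in D\text{ for all small }t>0.\tag{3}$$

Describe $\operatorname{epi}\varphi$ and $\operatorname{gph}G$ in this way. Each inequality for $\operatorname{epi}\varphi$ has the form $\langle a,z\rangle-cr\le b$, where $c\ge0$ because $\{0\}\times[0,\infty)\subset\operatorname{epi}\varphi$. Since $L^\perp=-L^\perp$, those coming from $L^\perp$ have $c=0$. Divide each of the finitely many inequalities with $c>0$ by its $c$. The active inequalities then read
$$\begin{aligned}
&\langle p,z\rangle\le r\ \ (p\in P),\qquad \langle q,z\rangle\le0\ \ (q\in Q)&&\text{for }\operatorname{epi}\varphi,\\
&\langle q,z\rangle\le0\ \ (q\in R)&&\text{for }\operatorname{gph}G,
\end{aligned}\tag{4}$$
where $P$ is finite and $0\in Q\cap R$. Moreover $P\ne\emptyset$, since otherwise (3), applied to $(z,r)=(0,-1)$, would give $\varphi(0)<0$.

Let $p\in P$ and $s\ge 0$. By (4), $\lambda p+sq\in\partial^\lambda\varphi(0)$ for $q\in Q$, and $sq\in N(0;\operatorname{gph}G)$ for $q\in R$. Therefore
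$$\lambda p+sq\in S\qquad(p\in P,\ q\in Q\cup R,\ s\ge0).\tag{5}$$

*Step 3: Separation.* Let $z^*\notin\overline S$. By Theorem 2.1 there is $h\in Z$ with $\langle v^*,h\rangle<\langle z^*,h\rangle$ for all $v^*\in S$. Put $r=\max_{p\in P}\langle p,h\rangle$. Taking a maximizing $p$ in (5), we get
$$\lambda r+s\langle q,h\rangle<\langle z^*,h\rangle\qquad(q\in Q\cup R,\ s\ge0).\tag{6}$$
Letting $s\to\infty$ shows that $\langle q,h\rangle\le0$ for all $q\in Q\cup R$, so $(h,r)$ satisfies (4). By (3), there is $t>0$ with $(th,tr)\in\operatorname{epi}\varphi$ and $th\in\operatorname{gph}G$. But (6) with $s=0$ gives $\langle z^*,th\rangle>\lambda tr$. Thus $z^*\notin K$, which proves that $K=\overline S$. $\square$

## 4 Further Remarks on the Lower Estimates

Keep the hypotheses of Theorem 3.1. With the *coderivative*
$$D^*G(\bar z)(y^*)=\{x^*\in X^*\mid (x^*,-y^*)\in N(\bar z;\operatorname{gph}G)\},$$
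the lower estimates of [1] are the closures of the sets
$$E_\lambda=\bigcup_{(x^*,y^*)\in\partial^\lambda\varphi(\bar z)}\big(x^*+D^*G(\bar z)(y^*)\big),\qquad\lambda\in\{0,1\}.$$
Directly from these definitions,
$$E_\lambda=\{u^*\in X^*\mid (u^*,0)\in\partial^\lambda\varphi(\bar z)+N(\bar z;\operatorname{gph}G)\}.\tag{7}$$
So Theorem 3.1 gives $\overline{E_\lambda}\subset\partial^\lambda\mu(\bar x)$. Its proof also yields the known case of equality.

**Theorem 4.1** (See [10, Theorems 5.1 and 5.2], and [5, Theorem 4.1] for $\lambda=1$) *If, in addition, $\varphi$ or $G$ is polyhedral convex, then $\partial^\lambda\mu(\bar x)=E_\lambda=\overline{E_\lambda}$ for $\lambda\in\{0,1\}$.*

*Proof.* Keep the notation of the preceding proof, and write $\operatorname{pos}$ for the set of finite nonnegative combinations. The convex set
$$T=\lambda\operatorname{conv}P+\operatorname{pos}(Q\cup R)$$
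lies in $S$ by (4), and it contains the vectors in (5). Step 3 therefore applies to $T$ and gives $K\subset\overline T$.

In one of the two representations (1) we may take $L$ to be the whole space, so that its annihilator is $\{0\}$. Then $Q\cup R=F\cup V$, where $F$ is finite and $V$ is the closed linear subspace of $Z^*$ supplied by the other annihilator. Consequently,
$$T=\lambda\operatorname{conv}P+\operatorname{pos}F+V$$
is the preimage of a finitely generated convex set under the continuous quotient map onto the Hausdorff space $Z^*/V$. That set is closed in its finite-dimensional span [8, Theorem 19.1], and the span is closed [9, Theorem 1.21].

Hence $T$ is closed and $K\subset T\subset S\subset K$. By (2) and (7), $E_\lambda$ equals the closed set $\partial^\lambda\mu(\bar x)$. $\square$

Without the extra assumption, both lower estimates can be strict. This was shown in [10, Theorem 3.2] by means of two closed subspaces whose sum is not closed. Here is an explicit variant of that construction.

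**Example 4.1** Let $X=\mathbb R$ and $Y=\ell_2\times\ell_2$. The operator $\Lambda u=(u_k/k)_{k\ge1}$ on $\ell_2$ is bounded, self-adjoint, and injective, and $e=(1/k)_{k\ge1}$ lies outside its range. Put
$$\varphi(x,u,v)=\begin{cases}0&\text{if }v=0,\\+\infty&\text{otherwise,}\end{cases}\qquad G(x)=\{(u,\Lambda u-xe)\mid u\in\ell_2\}.$$
Both are generalized polyhedral convex. We have $\mu(0)=0$, $0\in M(0)$, and $\mu(x)=+\infty$ for $x\neq0$, so $\partial^\lambda\mu(0)=\mathbb R$. On the other hand,
$$\partial^\lambda\varphi(0)=\{0\}\times\{0\}\times\ell_2,\qquad N(0;\operatorname{gph}G)=\{(\langle w,e\rangle,-\Lambda w,w)\mid w\in\ell_2\}.$$
If $(x^*,0,0)$ belongs to the sum of these sets, then $\Lambda w=0$, whence $w=0$ and $x^*=0$. By (7), $\overline{E_\lambda}=\{0\}$ for both values of $\lambda$.

## 5 Conclusions

Both exact formulas of [10] follow, in their full generality, from one separation argument. Generalized polyhedrality enters only through two properties of the linear inequalities describing $\operatorname{epi}\varphi$ and $\operatorname{gph}G$: finitely many are inactive at the reference point, and finitely many involve the epigraph variable. Theorem 3.1 therefore remains true for any data described by continuous linear inequalities with these two properties.

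## References

1. An, D.T.V., Luan, N.N., Yen, N.D.: Differential stability in convex optimization via generalized polyhedrality. Vietnam J. Math., doi:10.1007/s10013-024-00721-y. (Its results are cited here as restated in [10, Section 2].)
2. An, D.T.V., Yen, N.D.: Differential stability of convex optimization problems under inclusion constraints. Appl. Anal. 94, 108–128 (2015)
3. Anderson, E.J., Goberna, M.A., López, M.A.: Locally polyhedral linear inequality systems. Linear Algebra Appl. 270, 231–253 (1998)
4. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
5. Luan, N.N., Nam, N.M., Thieu, N.N., Yen, N.D.: Relationships between polyhedral convex sets and generalized polyhedral convex sets. arXiv:2212.12100
6. Luan, N.N., Yao, J.-C., Yen, N.D.: On some generalized polyhedral convex constructions. Numer. Funct. Anal. Optim. 39, 537–570 (2018)
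7. Mordukhovich, B.S., Nam, N.M., Rector, R.B., Tran, T.: Variational geometric approach to generalized differential and conjugate calculi in convex analysis. Set-Valued Var. Anal. 25, 731–755 (2017)
8. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
9. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)
10. Yen, N.D., An, D.T.V., Huong, V.T., Luan, N.N.: On differential stability of a class of convex optimization problems. arXiv:2412.11996 (2024)
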